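\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ti}{T_{\mathrm{init}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\trace}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Logarithmic Regret for Model-Free\\
Cooperative Filtering under Asynchronous Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of an unknown linear system can be predicted by regressing it on past
local observations and on delayed observations from a second sensor. For
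marginally stable systems, Qian and Zheng bounded the regret of this method
against the optimal model-based predictor by $\mathcal{O}(\log^3 N)$. We give a
short, self-contained proof of their theorem for the same algorithm. It rests on
an exact identity for ridge regression, one scalar supermartingale, and the fact
that each new regressor is, with high probability, a linear combination of
earlier ones with a bounded coefficient vector. No persistent excitation
estimate is needed. The proof also removes a diagonalizability assumption and
allows a regression window that does not depend on the sizes of the Jordan
blocks of the system.
\end{abstract}

\section{Introduction}

When a linear Gaussian system is known, its next output is best predicted by the
Kalman filter \cite{kalman,anderson}. When it is unknown, a natural substitute
is to regress each output on a window of earlier ones and to update the fit as
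data arrive. The cumulative excess squared error of this substitute is its
\emph{regret}. Bounding the regret is delicate for marginally stable systems,
because the regressors may grow polynomially in time.

Qian and Zheng \cite{qz} studied this problem for a system with two sensors,
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+v_k,\qquad
y^{\mathrm e}_k=C^{\mathrm e}x_k+v^{\mathrm e}_k,\qquad k\ge0,
\end{equation}
with state $x_k\in\mathbb{R}^n$. The local output $y_k\in\mathbb{R}^m$ is seen
at once, while the external output $y_k^{\mathrm e}$ arrives $d\ge0$ steps late.
Their main theorem \cite[Theorem~2]{qz} states that, with probability at least
$1-\delta$, an online least-squares predictor with window parameter $\beta$ has
regret $\poly(d,\beta,\log(1/\delta))\,\mathcal{O}(\log^3N)$ after $N$ steps.
Their proof splits the error into regularization, bias and regression terms. It
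uses a covariance calculation for the innovations, persistent excitation of the
Gram matrix, and a comparison of Gram determinants across epochs. This leads to
the question we answer here: \emph{can the same guarantee be derived directly
from the least-squares recursion?}

\subsection{Our contributions}

We reprove \cite[Theorem~2]{qz} as Theorem~\ref{thm:main}. The argument is
shorter for three reasons.

\begin{itemize}
\item \textbf{Autoregressive modeling by conditioning.} The information
available to the predictor forms a filtration whatever the delay, so the
innovations are independent of the past. Their variance also bounds the
coefficients of the optimal predictor (Proposition~\ref{prop:ar}). No delayed
Riccati recursion is analyzed.

\item \textbf{A leverage bound without persistent excitation.} Filtering the
regressors by the characteristic polynomial of $A$ and subsampling gives i.i.d.\
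Gaussian vectors. One such vector is, with high probability, a small linear
combination of sufficiently many others, whatever their covariance
(Lemma~\ref{lem:leverage}). The asymmetry between the sensors therefore plays no
role.

\item \textbf{One supermartingale for the whole regret.} A ridge regression
identity bounds a weighted form of the regret. One scalar inequality then
removes the weights and controls all terms involving the innovations. Each epoch
costs $\mathcal{O}(\log^2N)$ and is treated on its own.
\end{itemize}

Apart from linear algebra and elementary facts about Gaussian vectors, we quote
only the basic properties of the steady-state Kalman filter and Ville's
inequality. Both are stated where they are used.

\subsection{Related works}

\begin{itemize}
\item \textbf{Learning to predict unknown linear systems.} Polylogarithmic
regret against the Kalman filter was obtained by Tsiamis and Pappas \cite{tp},
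Ghai et al.\ \cite{ghai}, and Rashidinejad et al.\ \cite{slip}. The rate
$\mathcal{O}(\log^3N)$ appears for one sensor in \cite{qz25}, whose analysis is
extended in \cite{qz}; these two papers are the closest to ours. We take the use
of an annihilating polynomial of $A$ on the regressors from \cite[Lemma~2]{tp}.
The idea of writing the current regressor as a small combination of earlier
ones, and so avoiding persistent excitation, is due to \cite{ghai}, where the
power of $\log N$ depends on the Jordan block size. Cancelling marginal modes
with past outputs, as we do in Section~\ref{sec:ar}, is in the spirit of
prefiltering \cite{simchowitz}. More recently, Ye et al.\ \cite{ye} obtained
$\mathcal{O}(\log^4N)$ regret for another algorithm. Pai and Zheng \cite{pai}
treated bounded nonstochastic noise by supplying least squares with hints, which
require a model or a restriction on the spectrum.

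\item \textbf{Recursive least squares.} Lemma~\ref{lem:ridge} is known. Its
identity is implicit in Azoury and Warmuth \cite{aw} and explicit in Zhdanov and
Kalnishkan \cite{zk}. Combining such a recursion with a log-determinant bound
and martingale estimates goes back to Lai and Wei \cite{laiwei}.
Lemma~\ref{lem:mart} is a routine exponential supermartingale bound, and
absorbing martingale fluctuations into a negative quadratic term is a familiar
device; see, e.g., \cite{vdh}. The distribution used in
Lemma~\ref{lem:leverage} is Hotelling's \cite{hotelling}. Our part is the
reduction of the leverage bound to this distribution, and the way these tools
are combined.
\end{itemize}

\subsection{Notations}

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm
$\|\cdot\|_F$, and the spectral radius $\rho(\cdot)$. Semicolons denote vertical
stacking, and $Y_{s:t}=[y_s;\dots;y_t]$, with the same convention for the other
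output sequences. The letter $M$ denotes a positive constant that may change
from line to line. It depends only on the system, including its initial law, and
on the ridge parameter $\lambda$. It never depends on $d$, $\beta$, $\delta$,
the window length, or time.

\section{Preliminaries}

\subsection{System model and steady-state Kalman filter}

The noises $\omega_k,v_k,v_k^{\mathrm e}$ in \eqref{eq:system} are mutually
independent i.i.d.\ centered Gaussian sequences with covariances
$Q,R,R^{\mathrm e}\succ0$. We make one assumption.

\begin{assumption}\label{asp}
The pair $(A,C)$ is detectable, and $\rho(A)\le1$.
\end{assumption}

Put $y_k^{\mathrm c}=[y_k;y_k^{\mathrm e}]\in\mathbb{R}^{\bar m}$,
$\bar C=[C;C^{\mathrm e}]$ and $\bar R=\operatorname{diag}(R,R^{\mathrm e})$. We
use the following textbook facts \cite[Chapters~3--4]{anderson}. The Riccati
equation
\[
\bar P=A\bar PA^\tr+Q-\bar L\bar C\bar PA^\tr,\qquad
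\bar L=A\bar P\bar C^\tr(\bar C\bar P\bar C^\tr+\bar R)^{-1},
\]
has a unique positive semidefinite solution. It satisfies $\bar P\succeq Q$, and
$\bar A=A-\bar L\bar C$ has $\rho(\bar A)<1$. The centralized filter and its
error are
\begin{equation}\label{eq:kf}
\bar x_{k+1}=\bar A\bar x_k+\bar Ly_k^{\mathrm c},\qquad
\varepsilon_k=x_k-\bar x_k .
\end{equation}
The filter is in \emph{steady state} if $\varepsilon_0\sim\mathcal N(0,\bar P)$,
the initial estimate $\bar x_0$ is Gaussian (for instance $\bar x_0=0$), and
$\varepsilon_0$, $\bar x_0$ and the noises are independent. In that case, for
every $k$,
\begin{equation}\label{eq:steady}
\varepsilon_k\sim\mathcal N(0,\bar P)\quad\text{is independent of}\quad
(\bar x_0,Y^{\mathrm c}_{0:k-1}).
\end{equation}
As in \cite{qz}, we work in steady state. Corollary~\ref{cor:init} covers all
other Gaussian initial states.

Let $\bar\rho=\rho(\bar A)$; if this is zero, let $\bar\rho$ be any fixed number
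in $(0,1)$. The Jordan form gives $\|\bar A^j\|^2\le M\bar\rho^{\,j}$, because
$\rho(\bar A)^2<\bar\rho$. It also gives $\|A^j\|\le M(j+1)^{n-1}$, and hence
\begin{equation}\label{eq:growth}
\E\|y_k^{\mathrm c}\|^2\le M(k+1)^{2n-1}.
\end{equation}

\subsection{The optimal cooperative predictor and regret}

The information at time $k$, the optimal predictor, and its innovation are
\[
\F_k=\sigma(\bar x_0,Y_{0:k},Y^{\mathrm e}_{0:k-d}),\qquad
\hat y_k=\E[y_k\mid\F_{k-1}],\qquad r_k=y_k-\hat y_k .
\]
Thus $\hat y_k$ is the steady-state minimum mean-square-error predictor, the
benchmark of \cite{qz}. A sequence is \emph{predictable} if its $k$th term is
$\F_{k-1}$-measurable. An algorithm that issues predictions $\tilde y_k$ after a
warm-up of length $\Ti$ has regret
\begin{equation}\label{eq:regret}
\mathcal R_N=\sum_{k=\Ti+1}^N\big(\|y_k-\tilde y_k\|^2-\|y_k-\hat y_k\|^2\big).
\end{equation}
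Remark~\ref{rem:compare} accounts for the warm-up steps.

\section{Autoregressive approximation with asynchronous observations}
\label{sec:ar}

For a window length $p\ge1$, set $q=p+d$ and $D=md+\bar mp$. The regressor is
the predictable vector
\[
Z_k=[y_{k-1};\dots;y_{k-d};\,y^{\mathrm c}_{k-d-1};\dots;y^{\mathrm c}_{k-q}]
\in\mathbb{R}^D,\qquad k\ge q .
\]

\begin{proposition}\label{prop:ar}
Under Assumption~\ref{asp}, the following statements hold.
\begin{enumerate}
\item The innovation $r_k$ is centered Gaussian, $\F_k$-measurable and
independent of $\F_{k-1}$. Moreover $\E\|r_k\|^2\le\sigma^2$, where $\sigma^2$
depends only on the system.
\item For each $p\ge n$ there is a deterministic matrix $G$ with
$\|G\|_F^2\le M$ such that the bias $b_k=\hat y_k-GZ_k$ satisfies
$\E\|b_k\|^2\le M\bar\rho^{\,p}$ for all $k\ge q$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Part 1.} All variables are jointly Gaussian, so the residual $r_k$ of
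the conditional mean is centered Gaussian and independent of $\F_{k-1}$. It is
$\F_k$-measurable because $y_k$ is. By detectability, choose $L$ with
$\rho(A-LC)<1$. The observer $\check x_{k+1}=A\check x_k+L(y_k-C\check x_k)$,
$\check x_0=0$, is predictable and has stable error dynamics. Since the
conditional mean does at least as well,
$\E\|r_k\|^2\le\sigma^2:=\sup_j\E\|y_j-C\check x_j\|^2<\infty$.

\medskip
\textbf{Part 2, Step 1: the form of $\hat y_k$.} Let $s=k-d$, and put
$y_j'=y_{s+j}-CA^j\bar x_s$ for $0\le j\le d$. Then $y'_j$ equals
$CA^j\varepsilon_s+v_{s+j}$ plus a fixed linear function of
$\omega_s,\dots,\omega_{s+j-1}$. By \eqref{eq:steady}, $(y_0',\dots,y_d')$ is
centered Gaussian, is independent of $(\bar x_0,Y^{\mathrm c}_{0:s-1})$, and has
a law that does not depend on $s$. Now $\F_{k-1}$ is generated by
$(\bar x_0,Y^{\mathrm c}_{0:s-1})$ and $y_0',\dots,y_{d-1}'$. Hence
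$\E[y_d'\mid\F_{k-1}]=\sum_{j<d}\Gamma_jy_j'$ with matrices $\Gamma_j$ that do
not depend on $k$. That is,
\begin{equation}\label{eq:yhat}
\hat y_k=F\bar x_s+\sum_{j<d}\Gamma_jy_{s+j},\qquad
F=CA^d-\sum_{j<d}\Gamma_jCA^j .
\end{equation}
The innovation $r_k=y'_d-\sum_{j<d}\Gamma_jy'_j$ is a sum of independent
centered terms: $F\varepsilon_s$, the vectors $-\Gamma_jv_{s+j}$, and a linear
function of $v_k,\omega_s,\dots,\omega_{k-1}$. Their variances add, so
\begin{equation}\label{eq:coef}
\lambda_{\min}(Q)\|F\|_F^2+\lambda_{\min}(R)\sum_{j<d}\|\Gamma_j\|_F^2
\le\sigma^2 .
\end{equation}

\textbf{Step 2: a rough state estimate from $n$ outputs.} Let
$O=[C;CA;\dots;CA^{n-1}]$, and let $\Pi$ be the spectral projector of $A$ for
the eigenvalues of modulus less than one. Detectability says that
$\ker O\subseteq\operatorname{range}\Pi$. So $O$ is injective on $\ker\Pi$, and
there is a matrix $H$ with $HO=A^n$ on $\ker\Pi$. Therefore
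$x_{t+n}-HY_{t:t+n-1}$ equals $(A^n-HO)\Pi x_t$ plus a fixed linear function of
the noises at times $t,\dots,t+n-1$. The process $\Pi x_t$ obeys a stable
recursion, so its second moment is bounded. With \eqref{eq:steady}, this gives
\begin{equation}\label{eq:rough}
\E\|\bar x_{t+n}-HY_{t:t+n-1}\|^2\le M\qquad\text{for all }t\ge0 .
\end{equation}

\textbf{Step 3: truncation.} Put $t=k-q=s-p$ and define $G$ by
\[
GZ_k=\sum_{j<d}\Gamma_jy_{s+j}
+\sum_{i=1}^{p-n}F\bar A^{i-1}\bar Ly^{\mathrm c}_{s-i}
+F\bar A^{p-n}HY_{t:t+n-1}.
\]
The terms use disjoint blocks of $Z_k$, so \eqref{eq:coef} and the decay of
$\bar A^j$ give $\|G\|_F^2\le M$. Unrolling \eqref{eq:kf} for $p-n$ steps in
\eqref{eq:yhat} yields $b_k=F\bar A^{p-n}(\bar x_{t+n}-HY_{t:t+n-1})$. The bias
bound follows from \eqref{eq:coef} and \eqref{eq:rough}.
\end{proof}

\section{Regret of model-free cooperative filtering}

\subsection{The algorithm}

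Fix $\lambda>0$. For a given $p$ and $k\ge q-1$, the Gram matrix, the ridge
estimate and the next prediction are
\begin{equation}\label{eq:ridge}
V_k=\lambda I+\sum_{s=q}^kZ_sZ_s^\tr,\qquad
\tilde G_k=\Big(\sum_{s=q}^ky_sZ_s^\tr\Big)V_k^{-1},\qquad
\tilde y_{k+1}=\tilde G_kZ_{k+1}.
\end{equation}
The algorithm \texttt{co-Filter} \cite[Algorithm~1]{qz} only observes up to time
$\Ti$. It then runs through the epochs $T<k\le2T$, for $T=\Ti,2\Ti,4\Ti,\dots$.
In each epoch it sets $p=\lceil\beta\log(T+1)\rceil$ and predicts by
\eqref{eq:ridge}, using all past data.

\subsection{Logarithmic regret guarantee}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp}, there are constants $M_0,M$, depending only on the
system and on $\lambda$, with the following property. Let $d\ge0$,
$\delta\in(0,1)$, and
\[
\beta\ge\frac1{\log(1/\bar\rho)},\qquad
\Ti\ge M_0\Big(1+d+\beta+\log\frac1\delta\Big)^3 .
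\]
Then, with probability at least $1-\delta$, \texttt{co-Filter} satisfies
\[
\mathcal R_N\le M\,(d+\beta\log N)\,\log\frac N\delta\,\log N
\qquad\text{for all }N>\Ti .
\]
In particular, $\mathcal R_N\le M(d+\beta)(1+\log(1/\delta))\log^3N$.
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains \cite[Theorem~2]{qz}. That result assumes in
addition that $(A,C^{\mathrm e})$ is detectable and that $\bar A$ is
diagonalizable. It takes $\beta=\Omega(\kappa)/\log(1/\bar\rho)$, where $\kappa$
is a Jordan block size of $A$. Its proof uses the numerator $2\kappa+1$, whereas
here $1$ suffices. One may also charge the warm-up steps, with $\tilde y_k=0$
for $k\le\Ti$. By \eqref{eq:growth} and \eqref{eq:norm} below, this adds at most
$M\Ti^{2n}(1+\log(1/\delta))$ with probability at least $1-\delta$. This term is
free of $N$, and is polynomial in $d,\beta,\log(1/\delta)$ when $\Ti$ is.
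\end{remark}

The steady-state convention costs no generality. The next statement is proved in
Appendix~\ref{app:init}. It covers both the steady-state and the time-varying
optimal predictor from any Gaussian start.

\begin{corollary}\label{cor:init}
Let $x_0\sim\mathcal N(\mu,\Sigma)$ be independent of the noises, with any
$\Sigma\succeq0$. In \eqref{eq:regret}, replace $\hat y_k$ by any fixed
measurable function $y_k^*$ of $(Y_{0:k-1},Y^{\mathrm e}_{0:k-1-d})$. Then
Theorem~\ref{thm:main} still holds, with constants that also depend on $\mu$ and
$\Sigma$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $p$, and let $\tilde y_k$ be given by \eqref{eq:ridge} with this $p$ for
\emph{all} $k\ge q$. Within an epoch with window $p$ these are the predictions
of the algorithm; the earlier ones serve only the analysis. The central quantity
is the \emph{leverage}
\[
h_k=Z_k^\tr V_k^{-1}Z_k ,
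\]
which is predictable. We use three lemmas, proved in
Appendices~\ref{app:ridge}--\ref{app:leverage}.

\begin{lemma}[Ridge identity]\label{lem:ridge}
We have $0\le h_k<1$ and, for every $t\ge q$,
\begin{align}
\sum_{k=q}^t(1-h_k)\|y_k-\tilde y_k\|^2
&=\min_X\Big\{\lambda\|X\|_F^2+\sum_{k=q}^t\|y_k-XZ_k\|^2\Big\},
\label{eq:identity}\\
\sum_{k=q}^th_k&\le D\log\Big(1+\frac1\lambda\sum_{k=q}^t\|Z_k\|^2\Big).
\label{eq:logdet}
\end{align}
\end{lemma}

\begin{lemma}[Gaussian supermartingale]\label{lem:mart}
Let $(r_k)$ be any sequence with the properties in Part~1 of
Proposition~\ref{prop:ar}, for some filtration and some $\sigma^2$. Let the
vectors $u_k$ and the scalars $w_k\in[0,1]$ be predictable, and let
$\eta\in(0,1)$. With probability at least $1-\eta$, for all $t\ge q$,
\begin{equation}\label{eq:mart}
\sum_{k=q}^t\big(w_k\|r_k\|^2+2u_k^\tr r_k\big)\le
\sum_{k=q}^t\big(2\sigma^2w_k+\tfrac12\|u_k\|^2\big)+8\sigma^2\log\frac1\eta .
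\end{equation}
In particular, any Gaussian vector $X$ satisfies, with probability at least
$1-\eta$,
\begin{equation}\label{eq:norm}
\|X\|^2\le\big(2+8\log(1/\eta)\big)\,\E\|X\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}[Leverage bound]\label{lem:leverage}
Write $\det(zI-A)=\sum_{i=0}^na_iz^{n-i}$ and put $K=2\sum_{i=0}^na_i^2$. If
$J\ge D$ is an integer and $k\ge(J+1)(q+n)$, then
\[
\Prob\{1-h_k<1/K\}\le e^{D-J/5}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix an epoch $T<k\le2T$ with its window $p$, and put $\eta=\delta/T$. We discard
four events, each of probability at most $\eta$.

\medskip
\textbf{Step 1: the leverages.} Let $B=1+d+\beta+\log(1/\delta)$ and
$J=\lceil5D+5\log(T/\eta)\rceil$. Both $J+1$ and $q+n$ are at most $MB\log T$,
so their product is at most $MB^2T^{1/3}$. Since $T\ge M_0B^3$, a large enough
$M_0$ ensures $(J+1)(q+n)\le T$, as well as $T\ge8$ and $p\ge n$. By
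Lemma~\ref{lem:leverage}, outside an event of probability at most
$Te^{D-J/5}\le\eta$,
\begin{equation}\label{eq:good}
1-h_k\ge1/K\qquad\text{for all }T<k\le2T .
\end{equation}

\textbf{Step 2: the weighted regret.} With $\xi_k=\hat y_k-\tilde y_k$, the
regret at time $k$ is
\[
\ell_k=\|y_k-\tilde y_k\|^2-\|r_k\|^2=\|\xi_k\|^2+2\xi_k^\tr r_k .
\]
Bound the minimum in \eqref{eq:identity} by its value at the matrix $G$ of
Proposition~\ref{prop:ar}, for which $y_k-GZ_k=r_k+b_k$. Subtracting
$\sum_k(1-h_k)\|r_k\|^2$ from both sides gives
\begin{equation}\label{eq:weighted}
\sum_{k=q}^t(1-h_k)\ell_k\le\lambda\|G\|_F^2
+\sum_{k=q}^t\big(h_k\|r_k\|^2+2b_k^\tr r_k+\|b_k\|^2\big).
\end{equation}

\textbf{Step 3: removing the weights.} Define the predictable sequences
\[
\alpha_k=\max\big\{0,\;1-h_k-K^{-1}\mathbf 1_{\{k>T\}}\big\}\in[0,1],\qquad
u_k=b_k-\alpha_k\xi_k .
\]
Note that $\frac12\|u_k\|^2\le\|b_k\|^2+\alpha_k\|\xi_k\|^2$. Discard the event
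on which \eqref{eq:mart} fails for these $u_k$ and $w_k=h_k$. By
\eqref{eq:good}, $1-h_k-\alpha_k=K^{-1}\mathbf 1_{\{k>T\}}$ for $q\le k\le2T$.
Subtracting $\sum_k\alpha_k\ell_k$ from \eqref{eq:weighted} and then applying
\eqref{eq:mart}, we obtain for all $T<t\le2T$
\begin{align}
\frac1K\sum_{k=T+1}^t\ell_k
&\le\lambda\|G\|_F^2+\sum_{k=q}^t
\big(h_k\|r_k\|^2+2u_k^\tr r_k+\|b_k\|^2-\alpha_k\|\xi_k\|^2\big)\notag\\
&\le\lambda\|G\|_F^2+2\sigma^2\sum_{k=q}^{2T}h_k
+2\sum_{k=q}^{2T}\|b_k\|^2+8\sigma^2\log\frac1\eta .\label{eq:epoch}
\end{align}

\textbf{Step 4: summing up.} The vectors $[b_q;\dots;b_{2T}]$ and
$[Z_q;\dots;Z_{2T}]$ are Gaussian. The first has second moment at most
$MT\bar\rho^{\,p}\le M$, by the choice of $\beta$. The second has second moment
at most $MT^{2n+1}$, by \eqref{eq:growth} and $q\le T$. Apply \eqref{eq:norm} to
each, discarding two more events. With \eqref{eq:logdet} and $D\le\bar mq$, this
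gives
\[
\sum_{k=q}^{2T}\|b_k\|^2\le M\log\frac T\delta,\qquad
\sum_{k=q}^{2T}h_k\le Mq\log\frac T\delta .
\]
Hence \eqref{eq:epoch} yields $\sum_{k=T+1}^t\ell_k\le Mq\log(T/\delta)$ for all
$T<t\le2T$.

Over all epochs, the discarded events have probability at most
$\sum_T4\delta/T=8\delta/\Ti\le\delta$. At most $\log_2N$ epochs have $T<N$, and
each of them has $q\le d+2\beta\log N$. Adding their bounds proves the theorem.
\end{proof}

\begin{remark}
In \cite[Lemma~2]{qz}, the regression term is bounded by applying the
Hanson--Wright inequality to a quadratic form in the innovations whose matrix is
built from the regressors. That inequality concerns a fixed matrix, while the
regressors depend on earlier innovations, so the step needs further
justification. The issue does not arise above, since Lemma~\ref{lem:mart} asks
only for predictability.
\end{remark}

\section{Conclusion}

We have derived the $\mathcal{O}(\log^3N)$ regret bound of \cite{qz} from a
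ridge identity, a scalar supermartingale and a leverage bound. The three
logarithms come from the window length, the polynomial growth of the outputs,
and the number of epochs. The delay affects the bound only through the length of
the regressor. The constant $K$ can be exponential in $n$, as can the
corresponding constants in \cite{tp,qz}, and we make no claim that the exponent
$3$ is optimal.

\begin{thebibliography}{99}

\bibitem{anderson} B.~D.~O. Anderson and J.~B. Moore. \emph{Optimal Filtering}.
Prentice-Hall, 1979.

\bibitem{aw} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line
density estimation with the exponential family of distributions.
\emph{Machine Learning}, 43:211--246, 2001.

\bibitem{ghai} U.~Ghai, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang. No-regret
prediction in marginally stable systems. \emph{COLT}, 2020. arXiv:2002.02064.

\bibitem{vdh} D.~van der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi. A
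regret-variance trade-off in online learning. arXiv:2206.02656, 2022.

\bibitem{hotelling} H.~Hotelling. The generalization of Student's ratio.
\emph{Ann. Math. Statist.}, 2(3):360--378, 1931.

\bibitem{kalman} R.~E. Kalman. A new approach to linear filtering and prediction
problems. \emph{J. Basic Engineering}, 82(1):35--45, 1960.

\bibitem{laiwei} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic
regression models with applications to identification and control of dynamic
systems. \emph{Ann. Statist.}, 10(1):154--166, 1982.

\bibitem{pai} C.-F. Pai and Y.~Zheng. Online nonstochastic prediction:
logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

\bibitem{qz25} J.~Qian and Y.~Zheng. Model-free online learning for the Kalman
filter: forgetting factor and logarithmic regret. arXiv:2505.08982, 2025.

\bibitem{qz} J.~Qian and Y.~Zheng. Regret guarantees for model-free cooperative
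filtering under asynchronous observations. arXiv:2603.05661, 2026.

\bibitem{slip} P.~Rashidinejad, J.~Jiao, and S.~Russell. SLIP: learning to
predict in unknown dynamical systems with long-term memory. \emph{NeurIPS},
2020. arXiv:2010.05899.

\bibitem{simchowitz} M.~Simchowitz, R.~Boczar, and B.~Recht. Learning linear
dynamical systems with semi-parametric least squares. \emph{COLT}, 2019.

\bibitem{tp} A.~Tsiamis and G.~J. Pappas. Online learning of the Kalman filter
with logarithmic regret. \emph{IEEE Trans. Automat. Control}, 68(5), 2023.
arXiv:2002.05141.

\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem{ye} L.~Ye, A.~Zhang, M.~Chi, B.~Du, and J.~Hu. Online learning of
Kalman filtering: from output to state estimation. arXiv:2603.27159, 2026.

\bibitem{zk} F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge
regression. arXiv:1112.1390, 2011.

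\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

Let $f_t(X)$ be the objective in \eqref{eq:identity}. It is minimized at
$\tilde G_t$, and its quadratic part is $\trace(XV_tX^\tr)$. With
$e_k=y_k-\tilde y_k$, it follows that
\begin{align*}
f_k(\tilde G_{k-1}+X)
&=\min f_{k-1}+\trace(XV_{k-1}X^\tr)+\|e_k-XZ_k\|^2\\
&=\min f_{k-1}+\|e_k\|^2-2e_k^\tr XZ_k+\trace(XV_kX^\tr).
\end{align*}
The minimum is at $X=e_kZ_k^\tr V_k^{-1}$, so
$\min f_k=\min f_{k-1}+(1-h_k)\|e_k\|^2$. Since $\min f_{q-1}=0$, summing gives
\eqref{eq:identity}.

Next, $V_{k-1}=V_k-Z_kZ_k^\tr$ implies $\det V_{k-1}=(1-h_k)\det V_k$. Thus
$0\le h_k<1$ and
\[
\sum_{k=q}^th_k\le-\sum_{k=q}^t\log(1-h_k)=\log\det(V_t/\lambda).
\]
Each eigenvalue of $V_t$ is at most $\lambda+\sum_{k=q}^t\|Z_k\|^2$, which gives
\eqref{eq:logdet}. \qed

\section{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

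We may assume $\sigma>0$. For $g\sim\mathcal N(0,s)$, $b\in\mathbb{R}$ and
$0\le as\le1/4$, completing the square gives
\[
\E e^{ag^2+bg}=(1-2as)^{-1/2}\exp\Big(\frac{b^2s}{2(1-2as)}\Big)
\le e^{2as+b^2s}.
\]
Put $\theta=1/(8\sigma^2)$. In an orthonormal eigenbasis of its covariance,
$r_k$ has independent coordinates whose variances sum to at most $\sigma^2$.
Applying the bound to each coordinate yields
\[
\E\Big[e^{\theta(w_k\|r_k\|^2+2u_k^\tr r_k)}\Bigm|\F_{k-1}\Big]
\le e^{2\theta\sigma^2w_k+4\theta^2\sigma^2\|u_k\|^2}
=e^{\theta(2\sigma^2w_k+\|u_k\|^2/2)} .
\]
Let $S_t$ be the left sum in \eqref{eq:mart} minus the right sum. Then
$e^{\theta S_t}$ is a nonnegative supermartingale starting from $1$. Ville's
inequality \cite{ville} says that such a process ever reaches $1/\eta$ with
probability at most $\eta$. This proves \eqref{eq:mart}.

For \eqref{eq:norm}, write $X=u+r$ with $u=\E X$, so that
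$\|X\|^2=\|u\|^2+\|r\|^2+2u^\tr r$. Apply \eqref{eq:mart} to this single step
with $w=1$ and $\sigma^2=\E\|r\|^2$, and use $\E\|X\|^2=\|u\|^2+\sigma^2$. \qed

\section{Proof of Lemma~\ref{lem:leverage}}\label{app:leverage}

\textbf{Step 1: i.i.d.\ vectors.} Let $\tau=q+n$ and
$\Delta_t=\sum_{i=0}^na_iZ_{t-i}$ for $t\ge\tau$. Express
$\sum_ia_iy^{\mathrm c}_{s-i}$ in terms of $x_{s-n}$ and the noises at times
$s-n,\dots,s$. The coefficient of $x_{s-n}$ is $\bar C\sum_ia_iA^{n-i}$, which
vanishes by the Cayley--Hamilton theorem. Hence $\Delta_t$ is a fixed linear
function of the noises at times $t-\tau,\dots,t-1$. Since $k\ge(J+1)\tau$, the
vectors $\Delta_k,\Delta_{k-\tau},\dots,\Delta_{k-J\tau}$ are defined, and they
are i.i.d.\ centered Gaussian in $\mathbb{R}^D$.

\medskip\noindent
\textbf{Step 2: a small linear relation.} We claim that, with probability at
least $1-e^{D-J/5}$,
\begin{equation}\label{eq:relation}
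\Delta_k=\sum_{j=1}^J\gamma_j\Delta_{k-j\tau}\qquad
\text{for some }\gamma\in\mathbb{R}^J\text{ with }\|\gamma\|\le1 .
\end{equation}
Linear maps preserve such a relation, so it suffices to treat independent
standard Gaussian vectors $g_0,\dots,g_J\in\mathbb{R}^D$. Let $W$ have columns
$g_1,\dots,g_J$. Then $\gamma=W^\tr(WW^\tr)^{-1}g_0$ solves $W\gamma=g_0$, and
$\|\gamma\|^2=g_0^\tr(WW^\tr)^{-1}g_0$. By rotation invariance of $W$, this has
the law of $\|g_0\|^2[(WW^\tr)^{-1}]_{11}$. By the Schur complement formula,
$1/[(WW^\tr)^{-1}]_{11}$ is the squared distance from the first row of $W$ to
the span of the other $D-1$ rows. So $\|\gamma\|^2$ has Hotelling's law $U/U'$,
where $U\sim\chi^2_D$ and $U'\sim\chi^2_{J-D+1}$ are independent. The claim
follows from Markov's inequality:
\[
\Prob\{U>U'\}\le\E e^{(U-U')/4}=2^{D/2}(2/3)^{(J-D+1)/2}
\le3^{D/2}(2/3)^{J/2}\le e^{D-J/5}.
\]

\noindent
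\textbf{Step 3: the leverage.} As $a_0=1$, relation \eqref{eq:relation} reads
\[
Z_k=-\sum_{i=1}^na_iZ_{k-i}+\sum_{j=1}^J\sum_{i=0}^n\gamma_ja_iZ_{k-j\tau-i}.
\]
The indices on the right lie in $[q,k-1]$, and they are distinct because
$\tau>n$. Thus $Z_k=\sum_{s=q}^{k-1}c_sZ_s$ with
$1+\|c\|^2=(1+\|\gamma\|^2)\sum_ia_i^2\le K$. Put $z=V_k^{-1}Z_k$. By the
Cauchy--Schwarz inequality,
\[
h_k^2=(z^\tr Z_k)^2\le\|c\|^2\,z^\tr V_{k-1}z=\|c\|^2(h_k-h_k^2).
\]
Therefore $1-h_k\ge1/(1+\|c\|^2)\ge1/K$. \qed

\section{Proof of Corollary~\ref{cor:init}}\label{app:init}

Let $\Prob'$ be the steady-state model with $\bar x_0\sim\mathcal N(\mu,\Sigma)$,
under which $x_0\sim\mathcal N(\mu,\Sigma+\bar P)$. In this model, put
$u_k=(y_k^*-\hat y_k)\mathbf 1_{\{k>\Ti\}}$. Changing the benchmark from
$\hat y_k$ to $y_k^*$ adds $\sum_{k\le N}(2u_k^\tr r_k-\|u_k\|^2)$ to the
regret. By Lemma~\ref{lem:mart} with $w_k=0$, this is at most
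$8\sigma^2\log(1/\delta)$ for all $N$, with probability at least $1-\delta$. So
the regret bound against $y_k^*$ fails with $\Prob'$-probability at most
$2\delta$.

This failure event depends only on the outputs, which are functions of
$(y_0^{\mathrm c},x_1)$ and the noises at times $k\ge1$. Under the given model
and under $\Prob'$, the pair $(y_0^{\mathrm c},x_1)$ is independent of those
noises. It is Gaussian with the same mean in both, and its respective
covariances satisfy $0\prec\operatorname{diag}(\bar R,Q)\preceq S\preceq S'$.
The ratio of the first density to the second is therefore at most
$c=(\det S'/\det S)^{1/2}$. Hence the failure probability in the given model is
at most $2c\delta$. Replacing $\delta$ by $\delta/(2c)$ changes only the
constants. \qed

\end{document}
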